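# A short convergence proof for the adaptive bundle method in nonlinear robust optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In nonlinear robust optimization, the worst case can usually be computed only approximately. The adaptive bundle method of Kuchlbauer, Liers and Stingl (INFORMS J. Comput. 34: 2106–2124, 2022) therefore requests it with a tolerance proportional to the current step length. Their main theorem concerns a locally Lipschitz, lower $C^1$ objective and a compact uncertainty set. It states that accumulation points of the serious iterates are Clarke stationary up to an explicit error. We give a short, self-contained proof for the same algorithm and with the same constant. The proof needs neither the envelope model on which the original analysis rests nor a bounded level set. It bounds one scalar, the product of proximity parameter and step length, from below and from above. The same two bounds also serve for non-terminating inner loops.

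## 1 Introduction

This article deals with optimization problems in which a decision has to be protected against all scenarios from a prescribed uncertainty set. We write them in the form

$$\min_{x\in\mathbb R^n} f(x),\qquad f(x):=\max_{u\in\mathcal U}v(x,u). \tag{1}$$

Here $\mathcal U$ is compact, and $v$ is locally Lipschitz and lower $C^1$. Since $v$ need not be concave in $u$, each evaluation of $f$ is a global optimization problem. An almost worst scenario yields a good function value, but the associated subgradient may be far from the Clarke subdifferential $\partial f(x)$.

Kuchlbauer, Liers and Stingl [KLS22] adapted Noll's bundle method [Nol13] to this kind of information. Assuming a bounded level set, they prove that every accumulation point $\bar x$ of the serious iterates satisfies

$$\operatorname{dist}(0,\partial f(\bar x))\le\eta:=\frac{\varepsilon''}{\tilde\gamma-\gamma}, \tag{2}$$

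see [KLS22, Theorem 4.11]. The parameter $\varepsilon''$ is the ratio of evaluation tolerance to step length. The thresholds $\gamma<\tilde\gamma$ govern the acceptance of a step and the doubling of the proximity parameter. Our aim is a simpler proof of (2), and we first review the available techniques.

The only earlier proof known to us is the one in [KLS22]. It follows the model approach of [NPR08; Nol10; Nol13], see also [Dao+16], and works with the upper envelope of all cutting planes that could arise at a serious iterate. First, the subdifferential of this envelope is related to the inexact subgradients by a case distinction, subdifferential regularity and a separation argument. The proof then splits according to whether the aggregate subgradients tend to zero. Each branch passes to the limit in the envelope while its center moves, and the second one also draws on the analysis of the inner loop.

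An older technique writes the aggregate subgradient as a convex combination of bundle subgradients and controls how far from the center these were computed. It goes back to the locality measures of Mifflin [Mif82] and Kiwiel [Kiw85]. Hare, Sagastizábal and Solodov [HSS16] use it with inexact data, but for a different algorithm and with subgradient errors that are controlled in norm. Recent analyses such as [DG21; LZ25; XLP26] assume convexity or weak convexity, which lower $C^1$ functions such as $-|x|^{3/2}$ lack. None of these results covers (2).

We bring the older technique to the method of [KLS22]. The key observation is that the exactness plane bounds the locality measure by a multiple of the step length in *every* trial step, whether it is accepted or not. For a short step $d$ near $\bar x$ with proximity parameter $\tau$, we obtain

$$\tau\|d\|\ge\operatorname{dist}(0,\partial f(\bar x))-o(1).$$

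This estimate replaces the envelope, its subdifferential calculus and both limit passages. On the other hand, a short step that doubles $\tau$ satisfies $\tau\|d\|\le\eta+o(1)$. If $\bar x$ is not stationary, the first estimate forces such steps to occur, and (2) follows. From [Nol13; KLS22] we retain the descent estimate, the comparison of the two test ratios behind the upper bound, and the idea of inspecting the last doubling in an inner loop.

We work throughout under the hypotheses of [KLS22]:

**Assumption 1.1.** *The set $\mathcal U\subseteq\mathbb R^m$ is nonempty and compact. The function $v:\mathbb R^n\times\mathbb R^m\to\mathbb R$ is locally Lipschitz and lower $C^1$ in the pair $(x,u)$. Given $y\in\mathbb R^n$ and $\varepsilon_f>0$, an oracle returns some $u_y\in\mathcal U$ with $v(y,u_y)\ge f(y)-\varepsilon_f$, together with $v(y,u_y)$ and an element of $\partial_xv(y,u_y)$.*

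The article is organized as follows. Section 2 contains the definitions and the one result from nonsmooth analysis that we quote. Section 3 treats inexact evaluations. Section 4 describes the algorithm, establishes the two bounds and states the convergence results, which are deduced in Appendix A. The complete proof of (2) consists of Lemma 3.1, Corollary 3.2, Lemmas 4.2 and 4.3, and Appendix A.2. It uses no result of [KLS22].

## 2 Preliminaries

We use the Euclidean norm for vectors and the spectral norm for matrices.

**Definition 2.1.** (*lower $C^1$ functions*, [Spi81]) A function $w:\mathbb R^N\to\mathbb R$ is lower $C^1$ if every point has an open neighborhood on which $w(z)=\max_{p\in P}h(z,p)$, where $P$ is compact and $h$ and $\nabla_zh$ are jointly continuous.

**Definition 2.2.** (*Clarke subdifferential*, [Cla90]) For a locally Lipschitz function $w$, we denote by $\partial w(z)$ the nonempty, compact and convex set of all $g$ with

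$$g^\top e\le w^\circ(z;e):=\limsup_{z'\to z,\ t\downarrow0}\frac{w(z'+te)-w(z')}{t}\qquad\text{for all }e.$$

We need the classical rule for differentiating a maximum of smooth functions.

**Lemma 2.3.** ([Cla75, Theorem 2.1]) *If $w=\max_{p\in P}h(\cdot,p)$ on an open set, with $P$ and $h$ as in Definition 2.1, then on this set*

$$\partial w(z)=\operatorname{conv}\{\nabla_zh(z,p)\mid p\in P,\ h(z,p)=w(z)\}.$$

## 3 Robust optimization with inexact worst case evaluations

A call of the oracle is an *evaluation at $y$ with tolerance $\varepsilon_f$*. As in [KLS22, Section 3], it determines an approximate value and a set of approximate subgradients:

$$f_a(y):=v(y,u_y)+\varepsilon_f\ge f(y),\qquad \tilde\partial_af(y):=\operatorname{conv}\bigcup_{\substack{u\in\mathcal U\\ v(y,u)\ge v(y,u_y)}}\partial_xv(y,u). \tag{3}$$

The function $v$ is Lipschitz on compact sets. Hence $f$ is locally Lipschitz, and the approximate subgradients at the points of a bounded set are uniformly bounded, whatever the tolerances.

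The next lemma is the approximate convexity of lower $C^1$ functions [Spi81; DG04], made uniform in the scenario. It corresponds to [KLS22, Lemmas 4.4 and 4.5], and we derive it from the mean value theorem.

**Lemma 3.1.** *For every $\bar x\in\mathbb R^n$ and $\varepsilon'>0$, there is an open ball $B$ centered at $\bar x$ such that, for all $y,z\in B$, every evaluation at $y$ and every $g\in\tilde\partial_af(y)$,*

$$v(y,u_y)+g^\top(z-y)\le f(z)+\varepsilon'\|z-y\|. \tag{4}$$

*Proof.* By compactness, $\mathcal U$ is a finite union of compact sets $\mathcal U_i$ such that Definition 2.1 provides representations $v(x,u)=\max_{p\in P_i}h_i(x,u,p)$ for $x$ near $\bar x$ and $u\in\mathcal U_i$. Each $\nabla_xh_i$ is continuous and each $\mathcal U_i\times P_i$ is compact. We can thus choose $B$ such that the representations hold on $B$ and

$$\|\nabla_xh_i(y,u,p)-\nabla_xh_i(z,u,p)\|\le\varepsilon'\qquad\text{for all }y,z\in B\text{ and all }i,u,p.$$

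Inequality (4) is affine in $g$. By Lemma 2.3, it therefore suffices to consider $g=\nabla_xh_i(y,u,p)$ with $h_i(y,u,p)=v(y,u)\ge v(y,u_y)$. For such $g$, the mean value theorem gives

$$h_i(y,u,p)+g^\top(z-y)\le h_i(z,u,p)+\varepsilon'\|z-y\|\le f(z)+\varepsilon'\|z-y\|.\qquad\square$$

**Corollary 3.2.** *As $y\to\bar x$ and $\varepsilon_f\to0$, we have $\operatorname{dist}(g,\partial f(\bar x))\to0$, uniformly over all evaluations at $y$ with tolerance $\varepsilon_f$ and all $g\in\tilde\partial_af(y)$.*

*Proof.* Along any sequence of such data, the vectors $g$ are bounded. It suffices to show that each of their accumulation points $\bar g$ lies in $\partial f(\bar x)$. Let $\varepsilon'>0$. Since $v(y,u_y)\to f(\bar x)$, inequality (4) yields

$$f(\bar x)+\bar g^\top(z-\bar x)\le f(z)+\varepsilon'\|z-\bar x\|\qquad\text{for all }z\in B.$$

Taking $z=\bar x+te$ with $t\downarrow0$, we obtain $\bar g^\top e\le f^\circ(\bar x;e)+\varepsilon'\|e\|$ for every $e$. Now let $\varepsilon'\downarrow0$. $\square$

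## 4 The adaptive bundle method

We recall the method of [KLS22]. Its outer loop produces serious iterates $x_j$. At the current serious iterate $x=x_j$, an inner loop computes trial iterates $x^1,x^2,\dots$ until one of them is accepted. We set $x^0:=x$ and suppress the dependence on $j$.

The inner loop starts with the exactness plane $m_0(z):=f_a(x)+g_0^\top(z-x)$, where $g_0\in\partial_xv(x,u_x)$. A rejected trial iterate $x^l$ with $g_l\in\tilde\partial_af(x^l)$ contributes the downshifted tangent $m_l:=t_l-s_l$, where

$$t_l(z):=f_a(x^l)+g_l^\top(z-x^l),\qquad s_l:=[t_l(x)-f_a(x)]_++c\|x^l-x\|^2, \tag{5}$$

and $c>0$ is fixed. By construction,

$$m_l(x)\le f_a(x)-c\|x^l-x\|^2\qquad\text{for all }l\ge0. \tag{6}$$

With a symmetric matrix $Q=Q_j$, the working models are

$$\phi_k:=\max_{0\le l<k}m_l,\qquad\Phi_k(z):=\phi_k(z)+\tfrac12(z-x)^\top Q(z-x). \tag{7}$$

Likewise, $M_k(z):=m_k(z)+\frac12(z-x)^\top Q(z-x)$. For a proximity parameter $\tau_k\ge0$, the next trial iterate is

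$$x^k:=\operatorname*{argmin}_{z\in\mathbb R^n}\ \Phi_k(z)+\frac{\tau_k}{2}\|z-x\|^2. \tag{8}$$

It is assessed by the two ratios

$$\rho_k:=\frac{f_a(x)-f_a(x^k)}{f_a(x)-\Phi_k(x^k)},\qquad\tilde\rho_k:=\frac{f_a(x)-M_k(x^k)}{f_a(x)-\Phi_k(x^k)}. \tag{9}$$

### 4.1 Algorithm

**Algorithm 1** (Adaptive bundle method, [KLS22])

Parameters: $0<\gamma<\tilde\gamma<1$, $\ \gamma<\Gamma<1$, $\ 0<q<T<\infty$, $\ c,\zeta,\varepsilon''>0$, $\ \tilde\varepsilon\ge0$.

1. Choose $x_1$ and evaluate at $x_1$ with any tolerance. Choose a symmetric $Q_1$ with $\|Q_1\|\le q$, and $\tau_1^\#\ge0$ with $Q_1+\tau_1^\#I\succ0$. Set $j=1$.
2. Stop if $\operatorname{dist}(0,\tilde\partial_af(x_j))\le\tilde\varepsilon$. Otherwise set $x=x_j$, $Q=Q_j$, $\tau_1=\tau_j^\#$, $k=1$, and form $m_0$.
3. (*Trial step*) Compute $x^k$ from (8). Evaluate at $x^k$ with tolerance $\varepsilon''\|x^k-x\|$.
4. If $\rho_k<\gamma$, form $m_k$ and update the parameter: set $\tau_{k+1}=2\tau_k$ if $\tilde\rho_k\ge\tilde\gamma$ (*doubling step*), and $\tau_{k+1}=\tau_k$ if not. Then increase $k$ and return to Step 3.
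5. If $\rho_k\ge\gamma$ (*accepted step*), set $x_{j+1}=x^k$ and keep its evaluation. Set $\tau_{j+1}^\#=\tau_k/2$ if $\rho_k\ge\Gamma$, and $\tau_{j+1}^\#=\tau_k$ if not.
6. Choose a symmetric $Q_{j+1}$ with $\|Q_{j+1}\|\le q$. If necessary, raise $\tau_{j+1}^\#$ so that $Q_{j+1}+\tau_{j+1}^\#I\succeq\zeta I$. Replace $\tau_{j+1}^\#$ by $\min\{\tau_{j+1}^\#,T\}$. Increase $j$ and return to Step 2.

Let $\mu:=\min\{\zeta,\ T-q,\ \lambda_{\min}(Q_1+\tau_1^\#I)\}>0$. All we need from the updates of $Q_j$ and $\tau_j^\#$ is that, throughout the run,

$$\|Q\|\le q,\qquad\tau_k\ge0,\qquad Q+\tau_kI\succeq\mu I,\qquad\tau_j^\#\le T\ \text{ for }j\ge2. \tag{10}$$

### 4.2 Convergence of the algorithm

**Notation 4.1.** For a trial step with center $x$ and counter $k$, we write $d:=x^k-x$ and $\tau:=\tau_k$. The predicted decrease is $\delta:=f_a(x)-\Phi_k(x^k)$. Along a sequence of trial steps, the data $x,k,Q,\tau,d,x^l,g_l$ may all vary, and limits refer to that sequence.

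We begin with a single step. The weighted sum in (12) is the locality measure mentioned in the introduction.

**Lemma 4.2.** *For every trial step, there are weights $\lambda_0,\dots,\lambda_{k-1}\ge0$ with sum one such that*

$$\sum_l\lambda_lg_l=-(Q+\tau I)d, \tag{11}$$

$$c\sum_l\lambda_l\|x^l-x\|^2+d^\top(Q+\tau I)d\ \le\ f_a(x)-\phi_k(x^k)\ \le\ \|g_0\|\,\|d\|. \tag{12}$$

*In particular,*

$$\max\{\mu,\tau-q\}\,\|d\|\le\|g_0\|, \tag{13}$$

$$\delta\ge\tau\|d\|^2+\tfrac12d^\top Qd\ge\tfrac\mu2\|d\|^2. \tag{14}$$

*Proof.* The optimality condition of (8) is (11), with weights supported on the planes that are active at $x^k$. Hence

$$\phi_k(x^k)=\sum_l\lambda_lm_l(x^k)=\sum_l\lambda_lm_l(x)-d^\top(Q+\tau I)d.$$

Together with (6), this gives the left inequality in (12). The right one follows from $\phi_k\ge m_0$. Dropping the sum in (12) and using (10), we obtain (13) and (14). $\square$

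The lemma also shows that the ratios (9) are well defined. At a first step with $d=0$, inequality (12) would force $\lambda_0=1$. Then $g_0=0$ by (11), and the algorithm would have stopped in Step 2. Thus $d\ne0$ and $\delta>0$ in every step.

We now prove the two bounds on $\tau\|d\|$. For the main theorem, the set $C$ below is $\partial f(\bar x)$.

**Lemma 4.3.** *Consider a sequence of trial steps, taken from one or several inner loops, along which $x\to\bar x$ and $d\to0$.*

1. *If $C\supseteq\partial f(\bar x)$ is convex and $\operatorname{dist}(g_0,C)\to0$, then $\liminf\tau\|d\|\ge\operatorname{dist}(0,C)$.*
2. *If all steps in the sequence are doubling steps, then $\limsup\tau\|d\|\le\eta$.*

*Proof.* 1.) The centers $x$ are bounded, and hence so are the slopes $g_0$. By (13), all trial iterates of the inner loops involved lie in one bounded set. Thus there is a constant $K$ with $\operatorname{dist}(g_l,C)\le K$ for all slopes of these loops.

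Let $\varepsilon'>0$. For $l\ge1$, the tolerance at $x^l$ is $\varepsilon''\|x^l-x\|$. By Corollary 3.2 and the hypothesis on $g_0$, there is an $r>0$ such that, far enough along the sequence,

$$\operatorname{dist}(g_l,C)\le\varepsilon'\qquad\text{for all }l\ge0\text{ with }\|x^l-x\|\le r.$$

By (12), the remaining indices have total weight at most $\|g_0\|\|d\|/(cr^2)$. The function $\operatorname{dist}(\cdot,C)$ is convex and 1-Lipschitz, so (11) yields

$$\operatorname{dist}(0,C)\le\|(Q+\tau I)d\|+\sum_l\lambda_l\operatorname{dist}(g_l,C)\le\tau\|d\|+\varepsilon'+\Big(q+\frac{K\|g_0\|}{cr^2}\Big)\|d\|.$$

The last term tends to zero, and $\varepsilon'$ was arbitrary.

2.) A doubling step has $\tilde\rho_k-\rho_k>\tilde\gamma-\gamma$. From (14), (9) and $m_k(x^k)=f_a(x^k)-s_k$, we get

$$(\tilde\gamma-\gamma)\big(\tau\|d\|^2+\tfrac12d^\top Qd\big)\le(\tilde\rho_k-\rho_k)\,\delta=s_k-\tfrac12d^\top Qd.$$

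Let $\varepsilon'>0$. Far enough along the sequence, Lemma 3.1 applies with $y=x^k$ and $z=x$, so that

$$t_k(x)=v(x^k,u_{x^k})+\varepsilon''\|d\|+g_k^\top(x-x^k)\le f(x)+(\varepsilon'+\varepsilon'')\|d\|.$$

Since $f(x)\le f_a(x)$, it follows that $s_k\le(\varepsilon'+\varepsilon'')\|d\|+c\|d\|^2$. We insert this above and divide by $\|d\|$:

$$(\tilde\gamma-\gamma)\,\tau\|d\|\le\varepsilon'+\varepsilon''+(c+q)\|d\|. \tag{15}$$

Again the last term tends to zero, and $\varepsilon'$ was arbitrary. $\square$

To obtain the convergence results, it remains to select short steps to which Lemma 4.3 applies. This is done in Appendix A. We start with the inner loop and recover [KLS22, Lemma 4.7 and Corollary 4.9]. This result is not needed for the main theorem.

**Lemma 4.4.** *Suppose that the inner loop at $x$ starts with $\tau_1>0$ and does not terminate. Then $x^k\to x$ and $\operatorname{dist}(0,\tilde\partial_af(x))\le\eta$. If $\tau_k$ is bounded, then $0\in\tilde\partial_af(x)$.*

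For the outer loop, we obtain [KLS22, Theorem 4.11]. Boundedness of the level set serves only to guarantee that accumulation points exist.

**Theorem 4.5.** *Let Assumption 1.1 hold, and let Algorithm 1 generate an infinite sequence of serious iterates $x_j$. Then every accumulation point $\bar x$ of this sequence satisfies*

$$\operatorname{dist}(0,\partial f(\bar x))\le\frac{\varepsilon''}{\tilde\gamma-\gamma}.$$

*All $x_j$ lie in $\Omega:=\{x\in\mathbb R^n\mid f(x)\le f_a(x_1)\}$, so an accumulation point exists if $\Omega$ is bounded.*

As in [KLS22, Corollaries 4.12 and 4.13], the error disappears if the factor $\varepsilon''$ is reduced during the run. We use $(1+\tau_k)^{-1}$ in place of the term $\tau_k^{-1}$ that appears there, so that the factor remains bounded for small $\tau_k$.

**Corollary 4.6.** *In Step 3, replace $\varepsilon''$ by factors*

$$0<\varepsilon''_{j,k}\le\kappa\big((1+\tau_k)^{-1}+\|x^k-x_j\|\big)$$

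*with a constant $\kappa$. Then $0\in\tilde\partial_af(x)$ in the situation of Lemma 4.4, and $0\in\partial f(\bar x)$ in the situation of Theorem 4.5.*

**Remark 4.7.** The proof of Theorem 4.5 uses the working model only through Lemma 4.2. That lemma remains valid if $\phi_k$ is the maximum of $m_0$ and finitely many convex combinations of $m_0,\dots,m_{k-1}$: one obtains the weights by expanding the active combinations. The theorem therefore also holds if cutting planes are discarded or aggregated within an inner loop, provided that $m_0$ is kept.

## 5 Conclusion

Under Assumption 1.1, we have derived the convergence theorem of [KLS22] from two bounds on $\tau\|d\|$. The argument shows what each safeguard of the method is for. The quadratic downshift makes distant planes negligible in short steps. The second test ratio lets short steps double $\tau$ only while $\tau\|d\|$ is at most about $\eta$. The cap $T$ ensures that a large parameter stems from doublings in the current inner loop. We have not addressed whether the constant $\eta$ is best possible.

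## A Proofs of the convergence results in Section 4.2

### A.1 Proof of Lemma 4.4

*Proof.* We apply Lemma 4.3 with $\bar x=x$ and the compact set $C:=\operatorname{conv}(\{g_0\}\cup\partial f(x))$. We first check that $C\subseteq\tilde\partial_af(x)$. Near $x$, the function $f$ is the maximum of the functions $h_i(\cdot,u,p)$ from the proof of Lemma 3.1, taken over the disjoint union of the sets $\mathcal U_i\times P_i$. By Lemma 2.3, $\partial f(x)$ is the convex hull of the gradients $\nabla_xh_i(x,u,p)$ with $h_i(x,u,p)=v(x,u)=f(x)$. Each of them lies in $\partial_xv(x,u)\subseteq\tilde\partial_af(x)$. Since also $g_0\in\tilde\partial_af(x)$, the inclusion follows.

i) Let $\tau_k\to\infty$. Then $d\to0$ by (13), and there are infinitely many doubling steps. Both parts of Lemma 4.3 apply to them and give $\operatorname{dist}(0,C)\le\eta$.

ii) Let $\tau_k$ be bounded, so that $\tilde\rho_k<\tilde\gamma$ for all large $k$. We use the classical compactness argument for cutting planes [Kel60]. By (13) and (12), the pairs $(x^k,\phi_k(x^k))$ are bounded, and hence the slopes satisfy $\|g_k\|\le L$ for some $L$. For large $k$ and $i>k$, it follows from (14) and $m_k\le\phi_i$ that

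$$\begin{aligned}(1-\tilde\gamma)\tfrac\mu2\|x^k-x\|^2&\le(1-\tilde\rho_k)\,\delta=m_k(x^k)-\phi_k(x^k)\\&\le\phi_i(x^i)-\phi_k(x^k)+L\|x^i-x^k\|.\end{aligned}$$

Let $k<i$ be consecutive indices of a subsequence along which the pairs converge. Then the right-hand side tends to zero. Thus $x$ is the only accumulation point of the trial iterates, and $d\to0$. Since $\tau_k$ is bounded, Lemma 4.3, 1., gives $\operatorname{dist}(0,C)=0$, that is, $0\in C$. $\square$

### A.2 Proof of Theorem 4.5

*Proof.* The acceptance test and (14) give

$$f_a(x_j)-f_a(x_{j+1})\ge\tfrac{\gamma\mu}{2}\|x_{j+1}-x_j\|^2.$$

Thus $f_a(x_j)$ decreases, and $f\le f_a$ implies $x_j\in\Omega$. Let $x_j\to\bar x$ for $j\in J$. Then $\lim_jf_a(x_j)\ge f(\bar x)$, so $x_{j+1}-x_j\to0$ along the whole sequence. In particular, the tolerance $\varepsilon''\|x_j-x_{j-1}\|$ at $x_j$ tends to zero. By Corollary 3.2, $\operatorname{dist}(g_0,\partial f(\bar x))\to0$ for $j\in J$. We may therefore take $C=\partial f(\bar x)$ in Lemma 4.3.

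Let $\sigma:=\operatorname{dist}(0,\partial f(\bar x))$, and assume $\sigma>0$, since otherwise we are done. The accepted steps of the loops $j\in J$ satisfy $d\to0$, and hence $\liminf\tau\|d\|\ge\sigma$ by Lemma 4.3, 1. So the final parameters of these loops tend to infinity.

Every loop with $j\ge2$ starts with $\tau\le T$. For large $j\in J$, loop $j$ therefore contains a doubling step, and its last doubling step is computed with half the final parameter. Along these last doubling steps, $\tau\to\infty$ while $g_0$ stays bounded, so $d\to0$ by (13). Both parts of Lemma 4.3 apply to them and give

$$\sigma\le\liminf\tau\|d\|\le\limsup\tau\|d\|\le\eta.\qquad\square$$

### A.3 Proof of Corollary 4.6

*Proof.* The tolerance in a trial step is now at most $\kappa(1+\|d\|)\|d\|$, so it tends to zero uniformly with $\|d\|$. Outside Lemma 4.3, 2., no other property of the tolerance was used. That part is applied in A.1 and A.2 only to sequences with $\tau\to\infty$ and $d\to0$, along which $\varepsilon''_{j,k}\to0$. Inequality (15), with $\varepsilon''_{j,k}$ in place of $\varepsilon''$, then yields $\tau\|d\|\to0$. In both proofs we obtain $\operatorname{dist}(0,C)=0$, and $C$ is closed. $\square$

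## References

[Cla75] Clarke, F. H. "Generalized gradients and applications". In: *Trans. Amer. Math. Soc.* 205 (1975), pp. 247–262.

[Cla90] Clarke, F. H. *Optimization and nonsmooth analysis*. Second edition. SIAM, Philadelphia, 1990.

[Dao+16] Dao, M. N., Gwinner, J., Noll, D., and Ovcharova, N. "Nonconvex bundle method with application to a delamination problem". In: *Comput. Optim. Appl.* 65 (2016). arXiv: 1401.6807.

[DG04] Daniilidis, A. and Georgiev, P. "Approximate convexity and submonotonicity". In: *J. Math. Anal. Appl.* 291.1 (2004), pp. 292–301.

[DG21] Díaz, M. and Grimmer, B. *Optimal convergence rates for the proximal bundle method*. 2021. arXiv: 2105.07874.

[HSS16] Hare, W., Sagastizábal, C., and Solodov, M. "A proximal bundle method for nonsmooth nonconvex functions with inexact information". In: *Comput. Optim. Appl.* 63.1 (2016), pp. 1–28.

[Kel60] Kelley, J. E. "The cutting-plane method for solving convex programs". In: *J. Soc. Indust. Appl. Math.* 8 (1960), pp. 703–712.

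[Kiw85] Kiwiel, K. C. *Methods of descent for nondifferentiable optimization*. Vol. 1133. Lecture Notes in Mathematics. Springer, Berlin, 1985.

[KLS22] Kuchlbauer, M., Liers, F., and Stingl, M. "Adaptive bundle methods for nonlinear robust optimization". In: *INFORMS J. Comput.* 34.4 (2022), pp. 2106–2124. DOI: 10.1287/ijoc.2021.1122. Statement numbers refer to the preprint version.

[LZ25] Liao, F.-Y. and Zheng, Y. *A proximal descent method for minimizing weakly convex optimization*. 2025. arXiv: 2509.02804.

[Mif82] Mifflin, R. "A modification and an extension of Lemaréchal's algorithm for nonsmooth minimization". In: *Math. Programming Stud.* 17 (1982), pp. 77–90.

[Nol10] Noll, D. "Cutting plane oracles to minimize non-smooth non-convex functions". In: *Set-Valued Var. Anal.* 18.3-4 (2010), pp. 531–568.

[Nol13] Noll, D. "Bundle method for non-convex minimization with inexact subgradients and function values". In: *Computational and analytical mathematics*. Vol. 50. Springer Proc. Math. Stat. Springer, New York, 2013, pp. 555–592.

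[NPR08] Noll, D., Prot, O., and Rondepierre, A. "A proximity control algorithm to minimize nonsmooth and nonconvex functions". In: *Pac. J. Optim.* 4.3 (2008), pp. 571–604.

[Spi81] Spingarn, J. E. "Submonotone subdifferentials of Lipschitz functions". In: *Trans. Amer. Math. Soc.* 264.1 (1981), pp. 77–89.

[XLP26] Xu, J., Li, G., and Pong, T. K. *Kurdyka–Łojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: bundle, quadratic penalty, and moving balls approximation methods*. 2026. arXiv: 2610.26263.
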